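\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{bbm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\begin{document}

\title{A Pigeonhole Proof of Achievability for Joint \\ Inference and Reconstruction under Logarithmic Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In joint inference and reconstruction, one compressed message must allow a decoder to reproduce an observed source and to estimate a hidden one. For finite source alphabets, with logarithmic loss on the observed source and an arbitrary distortion measure on the hidden one, \"Ulger and Erkip gave a single-shot upper bound on the minimum excess distortion probability. Their proof combines a random codebook, a randomized encoder and random binning. We prove the same theorem, in full generality, by a pigeonhole argument that needs neither the randomized encoder nor the binning. The argument gives a shorter bound, which has one parameter fewer and is never larger than theirs.
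\end{abstract}

\section{Introduction}
A compressed file often serves two purposes. The receiver of an image may want to look at it, and may also want to know which object it shows. The first task is ordinary lossy source coding. The second is indirect source coding \cite{dobrushin1962}, because the encoder never sees the quantity of interest. The rate needed to carry out both tasks with long blocks was studied in \cite{liu2022,stavrou2022}.

\"Ulger and Erkip \cite{ulger2023} considered the single-shot problem. They extended the bounds of Kostina and Verd\'u \cite{kostina2012,kostina2016} to two distortion constraints. Yang \emph{et al.} \cite{yang2024} also gave bounds for general distortion measures, together with second-order asymptotics. These general achievability bounds involve a joint distribution on both reconstruction alphabets. This is inconvenient under logarithmic loss, where one of the alphabets is a probability simplex. The main result of \cite{ulger2023} for this setting, Theorem~5 there, is an achievability bound that involves only the distribution of the inference codewords. That theorem is our subject.

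The only earlier proof that we know is the original one \cite[Appendix~F]{ulger2023}. It draws a random codebook, assigns each source symbol to a randomly chosen acceptable codeword, and gives each symbol a random bin. Symbols that collide in both codeword and bin are discarded. Three error events are then analyzed, one through a separate coding theorem and another through an estimate of pairwise collision probabilities.

Here we observe that collisions need not occur at all. Under logarithmic loss, each codeword can carry a list of $L$ source symbols, where $L$ is set by the distortion level. A symbol with $k$ acceptable codewords therefore has $Lk$ possible places. If symbols take their places in order of decreasing probability, the $x$th symbol finds a free place whenever $x\le Lk$. This gives a bound for every codebook. The theorem follows by averaging over the codebook and comparing the rank of a symbol with its information.

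Several ingredients come from earlier work. The use of lists for logarithmic loss appears in \cite{courtade2014}, and its single-shot form is due to Shkel and Verd\'u \cite{shkel2018}. When there is no inference task, filling lists in order of probability gives the known optimal code \cite{shkel2018}, \cite[Sec.~III-C]{no2017}. That code is the closest precedent for ours, and greedy constructions also appear elsewhere in single-shot source coding, for example in \cite{saito2017}. The comparison of rank with information is standard in lossless compression \cite{kontoyiannis2014}. The threshold test for acceptable codewords and their binomial count are taken from \cite{ulger2023}. Our contribution is to fill the lists subject to that test, and to show that counting free places replaces the binning analysis. The proofs do not rely on any cited result.

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:bounds} states the two bounds and compares them on an example, and Section~\ref{sec:conc} concludes. The two appendices contain the whole proof.

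\textit{Notation:} We write $P_X$ for the distribution of $X$, $\mathcal{P}_{\mathcal{X}}$ for the simplex of distributions on $\mathcal{X}$, and $\mathbbm{1}\{\cdot\}$ for an indicator. Logarithms are binary, $\imath_X(x)=\log(1/P_X(x))$, and $0^0=1$.

\section{System Model} \label{sec:model}
We use the model of \cite{ulger2023}. The pair $(X,Y)$ takes values in a finite set $\mathcal{X}\times\mathcal{Y}$, and the encoder sees only $X$. The decoder reconstructs $X$ by a distribution $\hat{x}\in\mathcal{P}_{\mathcal{X}}$ and pays the logarithmic loss
\begin{equation*}
    d_1(x,\hat{x})=\log\frac{1}{\hat{x}(x)}.
\end{equation*}
It also estimates $Y$ by a point of a set $\hat{\mathcal{Y}}$, under an arbitrary distortion measure $d_2:\mathcal{Y}\times\hat{\mathcal{Y}}\to[0,\infty)$. We fix an integer $M\geq1$ and distortion levels $D_1,D_2\in[0,\infty]$.

\begin{defn}
A \textit{code of size $M$} is an encoder $f:\mathcal{X}\to\{1,\ldots,M\}$ together with a decoder $(g_1,g_2):\{1,\ldots,M\}\to\mathcal{P}_{\mathcal{X}}\times\hat{\mathcal{Y}}$. Its \textit{excess distortion probability} is
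\begin{equation*}
    \mathbb{P}\big[d_1(X,g_1(f(X)))>D_1 \text{ or } d_2(Y,g_2(f(X)))>D_2\big].
\end{equation*}
The infimum of this probability over all codes of size $M$ is denoted by $\epsilon^*(M,D_1,D_2)$.
\end{defn}

\subsection{Preliminaries}
Symbols of probability zero play no role, so we discard them. We label the others $1,\ldots,|\mathcal{X}|$ so that $P_X(1)\geq P_X(2)\geq\cdots$. Thus $X$ is the rank of the observed symbol. Since $xP_X(x)\le P_X(1)+\cdots+P_X(x)\le1$, we have
\begin{equation} \label{eq:rank}
    x\le 2^{\imath_X(x)}.
\end{equation}
For finite $D_1$, the \textit{list size} is $L=\lfloor 2^{D_1}\rfloor\geq1$, so that
\begin{equation} \label{eq:L}
    L\le 2^{D_1}\le 2L.
\end{equation}
For $D_1=\infty$ we set $L=|\mathcal{X}|$.

\begin{defn} \label{defn:K}
Let $0\le\epsilon'\le1$, and let $\hat{Y}\sim P_{\hat{Y}}$ be independent of $X$. As in \cite{ulger2023}, put
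\begin{align*}
    \pi'(x,\hat{y})&=\mathbb{P}[d_2(Y,\hat{y})>D_2\,|\,X=x],\\
    \eta&=\mathbb{P}[\pi'(X,\hat{Y})>\epsilon'\,|\,X].
\end{align*}
The random variable $\eta$, written $\eta(\epsilon')$ there, is a function of $X$. Let $K$ be Binomial$(M,1-\eta)$ conditionally on $X$. In particular,
\begin{equation} \label{eq:K}
    \mathbb{P}[K=k]=\binom{M}{k}\mathbb{E}\big[\eta^{M-k}(1-\eta)^k\big].
\end{equation}
\end{defn}

\section{Single-Shot Bounds for Logarithmic Loss} \label{sec:bounds}
We first state the bound given by the pigeonhole argument, and then deduce the theorem of \"Ulger and Erkip from it.

\subsection{Achievability Bound}

\begin{theorem} \label{thm:list}
Let $(X,Y)$ have finite alphabets, with $\mathcal{X}$ labeled in order of decreasing probability. Let $d_1$ be logarithmic loss and let $d_2$ be arbitrary. For every $P_{\hat{Y}}$ and $0\le\epsilon'\le1$,
\begin{equation} \label{eq:list}
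    \epsilon^*(M,D_1,D_2)\le\epsilon'+(1-\epsilon')\,\mathbb{P}[X>LK],
\end{equation}
where $L$ is the list size and $K$ is as in Definition~\ref{defn:K}.
\end{theorem}
\begin{proof}
The code is constructed in Appendix~\ref{apx:list}.
\end{proof}

Two special cases are known results. If $D_1=\infty$, then $X>LK$ exactly when $K=0$, and the bound becomes $\epsilon'+(1-\epsilon')\mathbb{E}[\eta^M]$. This is \cite[Theorem~4]{ulger2023}, which the original proof establishes separately. If $D_2=\infty$ and $\epsilon'=0$, then $K=M$ and the bound becomes $\mathbb{P}[X>LM]$. This is the exact optimum for logarithmic loss alone \cite{shkel2018}, \cite[Sec.~III-C]{no2017}.

\subsection{The Bound of \"Ulger and Erkip}

\begin{theorem}[{\cite[Theorem~5]{ulger2023}}] \label{thm:UE}
Let $(X,Y)$ have finite alphabets, let $d_1$ be logarithmic loss and let $d_2$ be arbitrary. With $\eta$ as in Definition~\ref{defn:K},
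\begin{equation} \label{eq:UE}
\begin{split}
    \epsilon^*&(M,D_1,D_2)\le\inf_{P_{\hat{Y}}}\,\inf_{\gamma\geq0}\,\inf_{0\le\epsilon'\le1}
    \Big\{\epsilon'\big(1-\mathbb{E}[\eta^M]\big)\\
    &+(1+2^{1-\gamma})\,\mathbb{E}[\eta^M]\\
    &+2^{1-\gamma}\sum_{k=1}^{M}\binom{M}{k}\frac{M}{k}\,\mathbb{E}\big[\eta^{M-k}(1-\eta)^k\big]\\
    &+\mathbb{P}[\imath_X(X)>D_1+\log M-\gamma]\Big\}.
\end{split}
\end{equation}
\end{theorem}
\begin{proof}
Appendix~\ref{apx:UE} derives this from Theorem~\ref{thm:list}.
\end{proof}

The derivation shows slightly more. For every $P_{\hat{Y}}$, $\gamma$ and $\epsilon'$, the right side of \eqref{eq:list} is at most the expression in braces, even after the term $2^{1-\gamma}\mathbb{E}[\eta^M]$ is deleted. Evaluating \eqref{eq:list} takes one binomial tail for each source symbol and no search over $\gamma$. Theorem~\ref{thm:list} thus also provides a tighter bound that remains easy to compute, as asked for in \cite[Sec.~V]{ulger2023}.

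\subsection{Example}
We compare the two bounds on the example of \cite[Sec.~IV-A]{ulger2023}. The class $Y$ is uniform on ten values. Up to labeling, the observation is the pair $(Y,B)$, where $B$ is Binomial$(6,0.1)$ and independent of $Y$. The measure $d_2$ is Hamming distortion, $0\le D_2<1$ and $D_1=6$. Hence $|\mathcal{X}|=70$ and $L=64$. The ten least likely symbols have probability $10^{-7}$ each, so $\mathbb{P}[X>64]=6\cdot10^{-7}$.

Take $\hat{Y}$ uniform on the classes and $\epsilon'=0$. Then $K$ is Binomial$(M,0.1)$ and independent of $X$. The event $X>64K$ occurs exactly when $K=0$, or when $K=1$ and $X>64$. Theorem~\ref{thm:list} therefore gives
\begin{equation} \label{eq:ex}
    \epsilon^*(M,D_1,D_2)\le 0.9^M\Big(1+6\cdot10^{-7}\,\frac{M}{9}\Big).
\end{equation}

By contrast, the right side of \eqref{eq:UE} is at least $1/(32M)$. Indeed, if $\gamma>6+\log M$, its last term equals one. Otherwise, since $M/k\geq1$, the terms with the factor $2^{1-\gamma}$ add up to at least $2^{1-\gamma}\geq1/(32M)$. At $M=200$, for instance, the bound \eqref{eq:ex} is below $7.1\cdot10^{-10}$, while the bound \eqref{eq:UE} is above $1.5\cdot10^{-4}$.

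Neither bound is exact here. Each class fits in one list, and a decoder can name at most $M$ classes, so the optimum is $\max\{0,1-M/10\}$. The term $0.9^M$ in \eqref{eq:ex} is the cost of drawing the codewords independently.

\section{Conclusion} \label{sec:conc}
For finite sources, the logarithmic loss achievability bound of \cite{ulger2023} follows from counting the free places in $M$ lists. Once the inference codewords are fixed, the code is deterministic and is built in one pass through the source alphabet. The resulting bound \eqref{eq:list} is never larger than the original one, and it is exact when the inference constraint is removed and $\epsilon'=0$.

\appendices
\section{Proof of Theorem \ref{thm:list}} \label{apx:list}
Fix $c_1,\ldots,c_M\in\hat{\mathcal{Y}}$ and start with $M$ empty lists, each with $L$ places. Call list $i$ \emph{acceptable} for $x$ if $\pi'(x,c_i)\le\epsilon'$, and let $k(x)$ be the number of such lists. For $x=1,2,\ldots,|\mathcal{X}|$ in turn, put $x$ in the first acceptable list that has a free place, if there is one.

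The encoder sends the index of the list containing $x$, or the index $1$ if $x$ is in no list. On receiving $i$, the decoder outputs the uniform distribution on list $i$ (or $P_X$ if that list is empty) and the estimate $c_i$.

Suppose that $x\le Lk(x)$. The lists acceptable for $x$ have $Lk(x)$ places in total, and earlier symbols occupy at most $x-1$ of them. So $x$ is placed in an acceptable list. Its logarithmic loss is then at most $\log L\le D_1$, and the excess distortion probability given $X=x$ is $\pi'(x,c_{f(x)})\le\epsilon'$. For every other $x$, this conditional probability is at most one. Hence
\begin{equation} \label{eq:fixed}
    \epsilon^*(M,D_1,D_2)\le\epsilon'+(1-\epsilon')\,\mathbb{P}[X>Lk(X)].
\end{equation}

Now draw $c_1,\ldots,c_M$ i.i.d.\ from $P_{\hat{Y}}$, independently of $X$. Given $X$, the count $k(X)$ is Binomial$(M,1-\eta)$. Averaging \eqref{eq:fixed} over the codewords gives \eqref{eq:list}. \qed

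\section{Proof of Theorem \ref{thm:UE}} \label{apx:UE}
Fix $P_{\hat{Y}}$, $\gamma$ and $\epsilon'$, and let $T$ be the event that $\imath_X(X)>D_1+\log M-\gamma$. Suppose that $X>LK$, that $K\geq1$, and that $T$ does not occur. Then $L<|\mathcal{X}|$, so $D_1$ is finite, and \eqref{eq:rank} and \eqref{eq:L} give
\begin{equation*}
    LK<X\le2^{\imath_X(X)}\le M2^{D_1-\gamma}\le2^{1-\gamma}ML.
\end{equation*}
Thus $2^{1-\gamma}M/K>1$ in this case. It follows that
\begin{equation*}
\begin{split}
    \mathbb{P}[X>LK]\le{}&\mathbb{P}[K=0]+\mathbb{P}[T]\\
    &+2^{1-\gamma}\sum_{k=1}^{M}\frac{M}{k}\,\mathbb{P}[K=k].
\end{split}
\end{equation*}
Insert this in \eqref{eq:list}, and use $1-\epsilon'\le1$ on the last two terms:
\begin{equation*}
\begin{split}
    \epsilon^*(M,D_1,D_2)\le{}&\epsilon'\big(1-\mathbb{P}[K=0]\big)+\mathbb{P}[K=0]\\
    &+2^{1-\gamma}\sum_{k=1}^{M}\frac{M}{k}\,\mathbb{P}[K=k]+\mathbb{P}[T].
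\end{split}
\end{equation*}
By \eqref{eq:K}, the right side is the expression in braces in \eqref{eq:UE} without its nonnegative term $2^{1-\gamma}\mathbb{E}[\eta^M]$. Taking the infimum over $P_{\hat{Y}}$, $\gamma$ and $\epsilon'$ proves the theorem. \qed

\begin{thebibliography}{99}

\bibitem{dobrushin1962}
R.~Dobrushin and B.~Tsybakov, ``Information transmission with additional noise,'' \emph{IRE Trans. Inf. Theory}, vol.~8, no.~5, pp.~293--304, 1962.

\bibitem{liu2022}
J.~Liu, S.~Shao, W.~Zhang, and H.~V. Poor, ``An indirect rate-distortion characterization for semantic sources: General model and the case of Gaussian observation,'' \emph{IEEE Trans. Commun.}, vol.~70, no.~9, pp.~5946--5959, 2022.

\bibitem{stavrou2022}
P.~A. Stavrou and M.~Kountouris, ``A rate distortion approach to goal-oriented communication,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2022, pp.~590--595.

\bibitem{ulger2023}
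O.~K. \"Ulger and E.~Erkip, ``Single-shot lossy compression for joint inference and reconstruction,'' arXiv:2309.16304, 2023.

\bibitem{kostina2012}
V.~Kostina and S.~Verd\'u, ``Fixed-length lossy compression in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~6, pp.~3309--3338, 2012.

\bibitem{kostina2016}
V.~Kostina and S.~Verd\'u, ``Nonasymptotic noisy lossy source coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~11, pp.~6111--6123, 2016.

\bibitem{yang2024}
H.~Yang, Y.~Shi, S.~Shao, and X.~Yuan, ``Indirect lossy source coding with observed source reconstruction: Nonasymptotic bounds and second-order asymptotics,'' arXiv:2401.14962, 2024.

\bibitem{courtade2014}
T.~A. Courtade and T.~Weissman, ``Multiterminal source coding under logarithmic loss,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~1, pp.~740--761, 2014.

\bibitem{shkel2018}
Y.~Y. Shkel and S.~Verd\'u, ``A single-shot approach to lossy source coding under logarithmic loss,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~1, pp.~129--147, 2018.

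\bibitem{no2017}
A.~No and T.~Weissman, ``Universality of logarithmic loss in lossy compression,'' arXiv:1709.00134, 2017.

\bibitem{saito2017}
S.~Saito, H.~Yagi, and T.~Matsushima, ``Variable-length lossy compression allowing positive overflow and excess distortion probabilities,'' arXiv:1701.01800, 2017.

\bibitem{kontoyiannis2014}
I.~Kontoyiannis and S.~Verd\'u, ``Optimal lossless data compression: Non-asymptotics and asymptotics,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~2, pp.~777--795, 2014.

\end{thebibliography}

\end{document}
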